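# The smallest average inter-sample time jumps on a set of positive measure for linear event-triggered loops with scalar triggers and biased sinusoidal disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest average inter-sample time (SAIST) measures the worst-case traffic of periodic event-triggered control. Finite-state abstractions bound it from below, and they return its exact value when they find a minimizing cycle. One may therefore hope to compute the SAIST for all systems outside a negligible set. We show that this fails in a simple family: second-order linear plants with two inputs, driven by a constant plus a sinusoid, under full-state feedback, with inter-sample times 1 or 2 and a trigger that compares two scalar signals. All 35 coefficients are free. The family contains a set of stable systems of positive Lebesgue measure on which the SAIST is irrational and below 1.01, and which lies in the closure of an open set where the SAIST is exactly 3/2. No finite abstraction is exact on this set. Moreover, no algorithm, even with exact real arithmetic or an oracle, estimates the SAIST within 0.24 for almost every system of the family. The same holds if the constant and the sinusoid decay at a common rate, in which case the closed loops are globally exponentially stable. The question remains open for full-rank triggers and for unstructured plants.

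*Keywords:* event-triggered control, hybrid systems, abstractions, computability

## 1. INTRODUCTION

In event-triggered control, a sensor transmits only when the value held by the controller has become too inaccurate [1]. In its periodic version (PETC) this test is made at regularly spaced checking times [2]. The purpose is to save transmissions, so a designer needs to know how many are saved. Gleizer and Mazo [3, 4] proposed to measure this by the *smallest average inter-sample time* (SAIST), the infimum over initial states of the long-run average time between samples. Their algorithm refines a finite-state abstraction until a cycle of minimum average is verified in the actual system.

The algorithm need not terminate, and its authors ask when exact computation is impossible and what error must then be accepted [4, §2]. They also prove that, under regularity conditions, a verified answer survives small changes of the model [4, §5.4]. Later work treats chaotic traffic [5], data-driven abstractions [6] and planar systems [7]. This leaves a basic question: *are the systems whose SAIST cannot be computed exceptional?* If they formed a null set, a system with randomly perturbed coefficients could be analyzed with probability one.

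Related work falls into two categories. The first supports a positive answer. Long-run properties of piecewise affine maps are undecidable [8], but the proofs encode machines in exact coefficients, and robust instances of several verification problems are decidable [9, 10]. Positivity of real linear recurrences is decided by an algorithm that stops on almost every instance [11]. Typical piecewise contractions of an interval are asymptotically periodic [12, 13]. The second category gives obstructions in nonlinear dynamics. Farmer [14] described sensitive dependence on parameters on sets of positive measure. Parker [15] observed that riddled sets of positive measure cannot be decided even up to a null set. Rojas and Yampolsky [16] found rare logistic maps with non-computable statistics. We know of no earlier obstruction of positive measure for the traffic of event-triggered systems.

This paper gives such an obstruction for linear PETC. The plant is driven by a constant plus a sinusoid, and the trigger compares two scalar signals. Within this family, specified in §2, every coefficient may be perturbed. Here,

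1. we prove that the SAIST jumps from below 1.01 to 3/2 at every point of a set of stable systems of positive measure;
2. we show that on this set the SAIST is irrational, so that no finite abstraction is exact and the algorithm of [4] never terminates;
3. we deduce that no algorithm approximates the SAIST within 0.24 for almost every system of the family, whatever oracle it uses.

No machine is simulated in the proof. The jumps come from small denominators between the sinusoid and the fading memory that the plant keeps of skipped samples. We borrow from Arnold and Moser [17, 18] the device of prescribing a quasi-periodic motion and solving for the parameters that produce it. The passage from jumps to non-computability follows the idea of [15].

The problem is stated in §2 and background is collected in §3. The main result and its consequences are in §4. The construction and the proof are in §5, and §6 concludes. Two longer verifications are left to the appendices.

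### 1.1. Notation

We identify $\mathbb C$ with $\mathbb R^2$. We write $|\cdot|$ for Euclidean and induced norms, $\mathbf I$ for the identity, and $\operatorname{cl}$ for closure. Phases are taken modulo $2\pi$, and $\|\phi\|$ is the distance from $\phi$ to $2\pi\mathbb Z$. Sequences of inter-sample times (ISTs) are written as strings, so that $12$ means a 1 followed by a 2. For $S\subseteq\mathbb Z$, we put $S-t=\{s-t:s\in S\}$, and $\triangle$ denotes symmetric difference. Measure always means Lebesgue measure.

## 2. PROBLEM STATEMENT

Fix $a\ge0$. Consider the system

$$
\dot x=A_px+B_pK\hat\xi+Ew,\qquad \dot r=-ar,\qquad \dot z=(-a+\mathrm i\alpha)z. \tag{1}
$$

Here $x\in\mathbb R^2$ is the plant state, $w=(r,z)\in\mathbb R\times\mathbb C$ is the state of a signal generator, $\xi=(x,w)\in\mathbb R^5$, and $\hat\xi$ is the last sample of $\xi$. The matrices $A_p,B_p$ are $2\times2$, $E$ is $2\times3$, and $K$ is $2\times5$. For $a=0$, this is a loop with a biased sinusoidal disturbance or reference, whose bias, amplitude and phase are part of the initial state.

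The checking period is 1 and the maximum IST is 2. Given $c,d\in\mathbb R^5$ and a sample at time $t_i$, the next sample is taken at $t_i+1$ if

$$
\big|c^{\mathsf T}\big(\xi(t_i+1)-\xi(t_i)\big)\big|>\big|d^{\mathsf T}\xi(t_i+1)\big|, \tag{2}
$$

and at $t_i+2$ otherwise. This is the relative threshold rule of [1] with its two norms replaced by scalar outputs. It is a quadratic triggering condition in the sense of [2, 4], with a triggering matrix of rank at most two.

Write (1) as $\dot\xi=A\xi+BK\hat\xi$, and let $M(k)=\mathrm e^{Ak}+\int_0^k\mathrm e^{As}\,\mathrm ds\,BK$. Define the linear forms

$$
\eta(\xi)=c^{\mathsf T}(M(1)-\mathbf I)\xi,\qquad \tau(\xi)=d^{\mathsf T}M(1)\xi .
$$

The samples and ISTs obey

$$
\xi_{i+1}=M(k_i)\xi_i,\qquad k_i=\begin{cases}1,&|\eta(\xi_i)|>|\tau(\xi_i)|,\\ 2,&\text{otherwise.}\end{cases} \tag{3}
$$

A system is a point $p=(\alpha,A_p,B_p,E,K,c,d)\in\mathbb R^{35}$. Following [4], we set

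$$
\operatorname{AIST}(\xi_0)=\liminf_{n\to\infty}\frac1n\sum_{i=0}^{n-1}k_i,\qquad \operatorname{SAIST}(p)=\inf_{\xi_0}\operatorname{AIST}(\xi_0)\in[1,2].
$$

**Objective of this paper.** We want to decide whether some method can compute, or at least approximate, $\operatorname{SAIST}(p)$ for almost every $p$.

## 3. BACKGROUND AND PRELIMINARY RESULTS

### 3.1. Abstractions and finitary methods

The $l$-complete model of (3) is a finite graph [4]. Its vertices are the words of length $l$ that occur in IST sequences. Its edges are the pairs $k\sigma\to\sigma k'$, with weight $k$. Every IST sequence is a path in this graph, so the smallest limit average over paths is a lower bound on the SAIST. In any finite graph with integer weights this smallest limit average is attained on a cycle [4, Theorem 2], and is therefore rational. Algorithm 2 of [4] increases $l$ and stops only when the bound is exact.

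To cover other algorithms, we view a method as a partial function, defined on the inputs where it stops.

**Definition 1 (Finitary method).** A partial function $\mathcal M$ from $\mathbb R^{35}$ to $\mathbb R$ is *finitary* if almost every point of its domain is an interior point of the domain and a point of continuity of $\mathcal M$.

**Remark 1.** A Turing machine that reads the binary digits of $p$, with any fixed oracle, is finitary: it stops after reading finitely many digits. So is a program that uses exact arithmetic, matrix exponentials and exact sign tests. Such a program has countably many finite execution paths, and along each path the tested quantities are analytic on open sets. On each connected component, such a quantity vanishes either identically or on a null set. Hence the path is locally constant at almost every input on which the program stops. Exact satisfiability queries in the entries of $M(k),c,d$ are included, since quantifier elimination reduces them to sign tests.

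### 3.2. Rotations

If $\alpha/2\pi$ is irrational, every sequence $\phi+t\alpha$, $t\ge0$, is equidistributed modulo $2\pi$. We also need a quantitative form of Kronecker's theorem.

**Theorem 1** ([19, Theorem 440]). *If $\alpha/2\pi$ is irrational and $\phi\in\mathbb R$, there are infinitely many positive integers $N$ with $\|\phi-N\alpha\|<6\pi/N$.*

## 4. JUMPS ON A SET OF POSITIVE MEASURE

**Theorem 2.** *For every $a\ge0$ there are open sets $\mathcal O\subset\mathcal U\subset\mathbb R^{35}$ and a compact set $\mathcal F\subset\mathcal U$ of systems (1)–(2) with the following properties.*

1. *For each system in $\mathcal U$ there is $C_p$ such that every solution satisfies $|x(t)|\le C_p\,\mathrm e^{-at}\big(2^{-t/2}|x(0)|+|w(0)|\big)$.*
2. *On $\mathcal O$, the SAIST equals $3/2$.*
3. *On $\mathcal F$, the SAIST is irrational and smaller than $1.01$.*
4. *The set $\mathcal F$ has positive measure, and $\mathcal F\subset\operatorname{cl}(\mathcal O)$.*

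By item 1, the plant is stable with bounded response when $a=0$, and the whole closed loop is globally exponentially stable when $a>0$. The set $\mathcal F$ is nowhere dense. Nevertheless, by the Lebesgue density theorem, it fills more than 99% of some ball in $\mathcal U$.

**Corollary 1.** *Let $\mathcal F$ be as in Theorem 2, and let $\mathcal M$ be a finitary method.*

1. *For every $p\in\mathcal F$, no finite abstraction with integer weights has the value $\operatorname{SAIST}(p)$, and Algorithm 2 of [4] does not terminate.*
2. *Suppose that $\mathcal M\ge\operatorname{SAIST}$ almost everywhere on its domain. Then, for almost every $p\in\mathcal F$, it either does not stop or returns at least $3/2$.*
3. *Suppose that $|\mathcal M-\operatorname{SAIST}|\le0.24$ almost everywhere on its domain. Then, for almost every $p\in\mathcal F$, it does not stop.*

*Proof.* Item 1 follows from irrationality. For item 2, let $p\in\mathcal F$ be an interior point of the domain at which $\mathcal M$ is continuous. Every small neighborhood of $p$ meets $\mathcal O$ in a nonempty open set, on which $\mathcal M\ge3/2$ almost everywhere. Hence $\mathcal M(p)\ge3/2$. For item 3, apply item 2 to $\mathcal M+0.24$. At almost every point of $\mathcal F$ in the domain we get $\mathcal M\ge1.26$, whereas the assumption gives $\mathcal M<1.25$. ∎

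Before the proof of Theorem 2, we describe its idea. Take $a=0$ and $r=1$. In the normal regime, the loop samples at every check, except when $z$ lies in a narrow double wedge around the real axis with vertex near $-1$. Then one sample is skipped. The signal $z$ moves on a circle whose radius is set by the initial state.

We design the loop so that a skip on the right side of the circle is harmless, while a skip on the left side throws the plant into a regime of long ISTs. A low average thus requires the circle to avoid the wedge on the left, which it can do only by passing through the vertex. One radius should achieve this.

However, the plant keeps a fading trace of each harmless skip. The curve seen by the trigger is therefore a circle with a dense set of tiny radial jumps. If a jump falls on the vertex, no radius works. An arbitrarily small change of coefficients can arrange this. On the other hand, the jumps shrink exponentially with their age, so a set of coefficients of positive measure avoids them all.

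## 5. CONSTRUCTION OF THE SYSTEMS

The construction uses three small constants, chosen in the order $\delta$, $\gamma$, $\epsilon$, with $\epsilon\le\delta$. The symbol $C$ and the constants in $O(\cdot)$ are absolute, unless stated otherwise.

### 5.1. Admissible data

Let $R(r,z)=(r,\mathrm e^{\mathrm i\alpha}z)$. The matrices $M(k)$ have the form

$$
M(k)=\mathrm e^{-ak}\begin{bmatrix}M_k&G_k\\0&R^k\end{bmatrix}.
$$

Scaling the state does not change its IST. We may thus drop the scalar factor and work with the maps

$$
(x,w)\mapsto(M_kx+G_kw,\;R^kw),\qquad k=1,2. \tag{4}
$$

Define $g_\pm=\tau\pm\eta$, so that the IST is 1 exactly when $g_+g_-<0$. We single out the dependence of these forms on $z$ by writing

$$
g_\pm(x,r,z)=\bar g_\pm(x,r)+\operatorname{Re}(\zeta_\pm z),\qquad \zeta=(\zeta_+,\zeta_-)\in\mathbb C^2 .
$$

The *data* of a system are $(\alpha,M_1,M_2,G_1,G_2,\bar g_+,\bar g_-,\zeta)$. With $X(w)=(100\operatorname{Im}z,\operatorname{Re}z)$, their *nominal values* are $\zeta=0$ and

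$$
\begin{aligned}
M_1&=\epsilon\begin{bmatrix}0&0\\2&1\end{bmatrix},& G_1w&=X(Rw),\\
M_2&=\begin{bmatrix}0&1\\0&0\end{bmatrix},& G_2w&=0.8\big(\operatorname{Re}(\mathrm e^{-2\mathrm i\alpha}z),\,-\operatorname{Re}z\big),\\
\bar g_\pm&=r+x_2\pm x_1 .
\end{aligned} \tag{5}
$$

Nominally, $\eta=x_1$ and $\tau=r+x_2$.

**Definition 2 (Admissible data).** Data are *admissible* if $|\alpha-2|<\delta$, $|\zeta_\pm|<\delta$, and each of $M_k,G_k,\bar g_\pm$ is at distance less than $\epsilon^2$ from its value in (5) for that $\alpha$. We denote by $\mathcal U$ the open set of systems with admissible data.

Let $c_z,d_z\in\mathbb R^2$ be the coefficients of $z$ in $c,d$. We call the other 31 coordinates of $p$ its *base*.

**Proposition 1.** *For small $\epsilon$, depending on $a$, the following hold.*

1. *For admissible data, $M_1$ and $M_2$ contract a common norm by the factor $1/2$. Item 1 of Theorem 2 holds on $\mathcal U$.*
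2. *For every $\alpha$ with $|\alpha-2|<\delta$, there is a system in $\mathcal U$ with that frequency.*
3. *For a fixed base, the map $(c_z,d_z)\mapsto\zeta$ is an affine bijection, and the other data do not depend on $(c_z,d_z)$.*

The proof is in Appendix A. From now on, all data are admissible.

### 5.2. Traffic with a low average

If $w\ne0$, we scale the state so that $r\ge0$, $z=\rho\,\mathrm e^{\mathrm i\phi}$ and $\max(r,\rho)=1$. Both $r$ and $\rho$ are conserved by (4). The phase at check $t$ is $\phi_t=\phi+t\alpha$. Put

$$
J=[-0.04,0.04],\qquad J^*=J\cup(J+\pi),\qquad b(\psi)=\cos\psi+0.8\cos(\psi-4).
$$

Since $b(\psi)\approx0.4771\cos\psi-0.6054\sin\psi$, we have $|b|<0.78$ everywhere and $0.45<|b|<0.51$ on $J^*$. For small $\delta$, the set $J^*$ is disjoint from its translates by $\pm\alpha$ and $\pm2\alpha$.

**Lemma 1.** *Apply the maps (4) along any sequence of ISTs, whether or not the trigger selects it. After a transient, the values of $\eta,\tau$ at a sample with phase $\phi$ are given by the table below, up to errors $O(\delta)$. Here $\psi=\phi-2\alpha$. No transient is needed for a bounded solution defined on the whole past.*

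| Last ISTs | $\eta$ | $\tau$ |
|---|---|---|
| $1$ | $100\rho\sin\phi$ | $r+\rho\cos\phi$ |
| $12$ | $\rho\,b(\psi)$ | $r-0.8\rho\cos\psi$ |
| $22$ | $0$ | $r-0.8\rho\cos\psi$ |

*Proof.* By Proposition 1, we have $|x|\le C$ after a transient, and at all times for a bounded solution defined on the whole past. Hence $\eta=x_1+O(\delta)$ and $\tau=r+x_2+O(\delta)$. After a 1, the state is $X(w)+O(\epsilon)$. An IST 2 starting at phase $\psi$ sends $x$ to

$$
\big(x_2+0.8\rho\cos(\psi-2\alpha),\,-0.8\rho\cos\psi\big)+O(\epsilon).
$$

Up to $O(\epsilon)$, the value of $x_2$ before this step is $\rho\cos\psi$ if the previous IST was 1, and $-0.8\rho\cos(\psi-2\alpha)$ if it was 2. Substitution gives the last two rows. ∎

For small $\delta$, the table yields five rules for the trigger.

- **(R1)** If $\rho\ge r/2$, a 2 that follows a 1 starts at a phase in $J^*$. Indeed, it requires $100\rho|\sin\phi|\le3\rho+O(\delta)$, and $\rho\ge1/2$.
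- **(R2)** If $\rho\le r/2$, then $12$ is followed by 2, because $0.39<0.6$.
- **(R3)** If the 2 in $12$ starts in $J+\pi$, the next IST is 2, because $0.51\rho+O(\delta)<r+0.79\rho$.
- **(R4)** Let $|\rho-r|\le0.1r$. If the 2 in $12$ starts in $J$, the next IST is 1, because $|\eta|>0.4r$ and $|\tau|<0.3r$. Also, $22$ is followed by 2, because $\tau>0.1r$.
- **(R5)** Let $|\rho-r|>0.1r$. A 1 that ends at a phase within $10^{-4}$ of $\pi$ is followed by 2, because $|\eta|<0.02$ and $|\tau|>0.08$.

**Proposition 2.** *For small $\delta$, every admissible system has $\operatorname{SAIST}\le3/2$. A trajectory with $\operatorname{AIST}<3/2$ has $r>0$ and $|\rho-r|\le0.1r$. From some time on, it contains no $22$, and each of its ISTs 2 starts at a phase in $J$.*

The proof is in Appendix B. In view of this result, we now rescale to $r=1$ and take $\rho\in I=[0.9,1.1]$.

**Definition 3 (Pattern).** A *pattern* is a set $S\subseteq\mathbb Z$ whose distinct elements differ by at least 3. A time $t$ is *ready* for $S$ if $t-1,t-2\notin S$. A solution of (4) *follows* $S$ if, from each ready time $t$, it uses the block of ISTs $21$ when $t\in S$, and the block $1$ otherwise.

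Each block ends at the next ready time. Patterns form a compact set for pointwise convergence. If $\phi_s\in J$ for all $s\in S$, then every $t$ with $\phi_t\in J^*$ is ready.

**Lemma 2 (Memory).** *Given $\rho$, $\phi$ and a pattern $S$, exactly one bounded solution on $\mathbb Z$ follows $S$. Any solution with the same $w$ that eventually follows $S$ approaches it. At a ready time $t$ it has $g_\pm=\Gamma_\pm(\rho,\phi_t,S-t)$, where*

$$
\Gamma_\pm(\rho,\phi,S)=1+\rho\operatorname{Re}\!\big((1\mp100\mathrm i+\zeta_\pm)\mathrm e^{\mathrm i\phi}\big)+q_\pm(S)(1,\rho\,\mathrm e^{\mathrm i\phi}). \tag{6}
$$

*The linear forms $q_\pm(S)$ are defined when $0$ is ready. They depend only on the negative elements of $S$, do not depend on $\zeta$, and are jointly continuous in $S$ and the data. If $S$ and $S'$ agree on $\{-n,\dots,-1\}$, then*

$$
|q_\pm(S)|\le C\epsilon,\qquad |q_\pm(S)-q_\pm(S')|\le C\epsilon\,2^{-n}. \tag{7}
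$$

*Proof.* Put $y=x-X(w)$ at ready times. A block sends $y$ to $Ly+Hw$, where $L$ is $M_1$ or $M_1M_2$, and $|H|\le C\epsilon$. For small $\epsilon$ we have $|L|\le1/8$. Summing over the past blocks gives the unique bounded solution $y_0=Y(S)w_0$, with $|Y(S)|\le C\epsilon$. The series converges uniformly, which gives continuity, and contraction gives the attraction statement.

If $S$ and $S'$ agree on $\{-n,\dots,-1\}$, they share at least their last $(n-2)/3$ blocks. Hence $|Y(S)-Y(S')|\le C\epsilon\,8^{-(n-2)/3}$. Substituting $x=X(w)+Y(S)w$ into $g_\pm$ gives (6) and (7). ∎

For fixed $S$, the function $\Gamma_\pm$ and its $\phi$-derivative are within $O(\delta)$ of those of $1+\rho(\cos\phi\pm100\sin\phi)$. Thus, for $\rho\in I$,

$$
\begin{gathered}
\pm\partial_\phi\Gamma_\pm\ge80\ \text{ on }J,\qquad \pm\partial_\phi\Gamma_\pm\le-80\ \text{ on }J+\pi,\\
\Gamma_+\Gamma_-<0\ \text{ outside }J^*,\qquad \Gamma_->0\ \text{ on }[-0.04,0].
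\end{gathered} \tag{8}
$$

The next lemma says that a skipped sample, however old, raises both $g_+$ and $g_-$.

**Lemma 3 (Trace of a skip).** *Let $0$ be ready for $S$. Let $-N\in S$ with $N\ge3$ and $\phi-N\alpha\in J$. Then, for $\rho\in I$ and both signs,*

$$
\Gamma_\pm(\rho,\phi,S)>\Gamma_\pm\big(\rho,\phi,S\setminus\{-N\}\big).
$$

*Proof.* The two bounded solutions agree at time $-N$, where the phase is some $\psi\in J$. Compare them at time $-N+2$. Up to $O(\delta)$, the one that skips is at $\rho(b(\psi),-0.8\cos\psi)$, and the other is at $\rho(100\sin(\psi+4),\cos(\psi+4))$. Since $\sin(\psi+4)<-0.72$, their difference $u$ satisfies $u_1>60$ and $|u_2|<3$.

Both solutions next use the IST 1, and afterwards they use the same blocks. Consider the cone $\mathcal C=\{u:|u_1|<u_2/4\}$. For any vector $u$, we have

$$
M_1u=\epsilon(0,2u_1+u_2)+O(\epsilon^2|u|),\qquad M_1M_2u=\epsilon(0,2u_2)+O(\epsilon^2|u|).
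$$

So $M_1$ sends the above difference into $\mathcal C$, and both blocks preserve $\mathcal C$. Finally, $\bar g_\pm(u,0)=u_2\pm u_1+O(\epsilon^2|u|)$ is positive on $\mathcal C$. ∎

**Definition 4 (Survivor).** A *survivor* is a triple $(\rho,\phi,S)$, with $\rho\in I$ and $S$ a pattern, such that $\phi_t\in J$ for all $t\in S$ and, at each ready time $t$, the bounded solution satisfies

$$
g_+g_-\ge0\ \text{ if }t\in S,\qquad g_+g_-\le0\ \text{ if }t\notin S .
$$

Ties may be resolved either way, so a survivor need not be a true trajectory.

**Proposition 3.** *The set $\mathcal O$ of systems in $\mathcal U$ that have no survivor is open, and the SAIST equals $3/2$ on it. Moreover, any trajectory with $\operatorname{AIST}<3/2$ eventually follows a pattern $S$, and every limit point of $(\rho,\phi_t,S-t)$ as $t\to\infty$ is a survivor.*

*Proof.* The triples range over a compact set. By Lemma 2, the conditions of Definition 4 are closed jointly in the triple and the data. Hence $\mathcal O$ is open.

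A trajectory with $\operatorname{AIST}<3/2$ eventually follows a pattern, by Proposition 2. It approaches the corresponding bounded solution, so its trigger inequalities pass to any limit point. Limit points exist by compactness. Therefore no such trajectory exists on $\mathcal O$, and Proposition 2 gives the value $3/2$. ∎

### 5.3. Tuning the trigger

Let $\beta=2\arctan(1/100)\approx0.02$ and $\theta^0=(-\beta,\beta,\pi)$. The function $1+\cos\phi+100\sin\phi$ vanishes at $-\beta$ and $\pi$. The function $1+\cos\phi-100\sin\phi$ vanishes at $\beta$ and $\pi$. We will prescribe nearby zeros $\theta=(\theta_1,\theta_2,\theta_3)$ and solve for $\zeta$.

First set $q_\pm=0$ in (6). Require $\Gamma_+$ to vanish at $\theta_1,\theta_3$, and $\Gamma_-$ to vanish at $\theta_2,\theta_3$. These are four independent linear equations for $\zeta$. Their solution $\Psi_0(\theta,\rho)$ is smooth near $(\theta^0,1)$ and vanishes there.

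The map $\Psi_0$ has a smooth local inverse. Indeed, $\zeta$ determines two lines in the $z$-plane that cross transversally at $\rho\,\mathrm e^{\mathrm i\theta_3}$. Each line crosses the circle of radius $\rho$ transversally once more, at phase $\theta_1$ or $\theta_2$.

Fix a closed box $\Theta\times I_0$ centered at $(\theta^0,1)$ on which $\Psi_0$ is bi-Lipschitz and $|\Psi_0|<\delta/2$. Take it so small that $I_0\subset I$, $-0.03<\theta_1<0<\theta_2<0.03$, and $\theta_3\in J+\pi$. Define the patterns

$$
S(\phi,\theta)=\{t:\phi+t\alpha\in[\theta_1,\theta_2]\},\qquad S_i=S(\theta_i,\theta),\quad i=1,2,3.
$$

**Definition 5 (Resonance).** A point $\theta\in\Theta$ is *nonresonant* if

$$
\|\theta_i-\theta_j-n\alpha\|\ge\gamma n^{-6}\qquad\text{for all }n\ge1,\ i\in\{1,2,3\},\ j\in\{1,2\}. \tag{9}
$$

It is *resonant of order $N\ge3$* if $\theta_3-N\alpha=\theta_1$ modulo $2\pi$ and (9) holds for all $(i,j,n)\ne(3,1,N)$.

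In both cases $\alpha/2\pi$ is irrational. Put $S_3'=S_3$ in the nonresonant case, and $S_3'=S_3\setminus\{-N\}$ in the resonant case. Let $\zeta=\Psi(\theta,\rho)$ be the unique solution of the linear equations

$$
\Gamma_+(\rho,\theta_1,S_1)=0,\quad \Gamma_-(\rho,\theta_2,S_2)=0,\quad \Gamma_\pm(\rho,\theta_3,S_3)+\Gamma_\pm(\rho,\theta_3,S_3')=0. \tag{10}
$$

It has the form

$$
\Psi(\theta,\rho)=\Psi_0(\theta,\rho)+\Lambda(\theta,\rho)\,\mathbf q(\theta), \tag{11}
$$

where $\Lambda$ is a smooth matrix function and $\mathbf q(\theta)$ lists the coefficients of the forms $q_\pm(S_i)$ and $q_\pm(S_3')$. By (7), $|\Psi|<\delta$ for small $\epsilon$, so the resulting data are admissible.

**Lemma 4.** *Let $\theta$ be nonresonant or resonant, and let $\ell\ge0$. Let $S$ be a pattern with $0$ ready. Suppose that $S$ agrees with $S_i$ at every time $-n<0$ for which $\theta_i-n\alpha$ is farther than $\ell$ from $\{\theta_1,\theta_2\}$. Then*

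$$
|q_\pm(S)-q_\pm(\tilde S_i)|\le C\epsilon\,\ell/\gamma .
$$

*Here $\tilde S_i=S_i$, except that $\tilde S_3=S_3'$ when $\theta$ is resonant of order $N$ and $-N\notin S$.*

*Proof.* Let $-n$ be the latest negative time at which $S$ and $\tilde S_i$ differ. If there is none, the difference is zero. By the choice of $\tilde S_i$, this time is not the resonant one. So (9) gives $\gamma n^{-6}\le\ell$. By (7), the difference is at most $C\epsilon\,2^{-(n-1)}$, which is $O(\epsilon n^{-6})$. ∎

We take $\epsilon$ so small relative to $\gamma$ that, for $\rho\in I$, replacing $S$ by $\tilde S_i$ changes $\Gamma_\pm$ by at most $\ell/10$.

**Proposition 4.** *Let $\rho\in I_0$ and $\zeta=\Psi(\theta,\rho)$. If $\theta$ is resonant, there is no survivor. If $\theta$ is nonresonant, then*

$$
\operatorname{SAIST}=\frac{2\pi}{2\pi-(\theta_2-\theta_1)}<1.01. \tag{12}
$$

*Proof.* **Step 1: a trajectory in the nonresonant case.** Choose $\phi$ so that no $\phi_t$ equals $\theta_1$, $\theta_2$ or $\theta_3$. Consider the bounded solution that follows $S=S(\phi,\theta)$. At a ready time $t$, Lemma 4 applies to $S-t$ with $\ell=\|\phi_t-\theta_i\|$. Together with (8) and (10), this gives the following signs.

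- On $J$, $g_+$ has the sign of $\phi_t-\theta_1$, and $g_-$ has the sign of $\theta_2-\phi_t$.
- On $J+\pi$, $g_\pm$ has the sign of $\mp(\phi_t-\theta_3)$.
- Outside $J^*$, $g_+g_-<0$.

Thus $g_+g_->0$ when $t\in S$, and $g_+g_-<0$ otherwise. By (R4), the trigger also selects the 1 in each block $21$. The solution is therefore a true trajectory.

By equidistribution, $S$ has density $(\theta_2-\theta_1)/2\pi<0.06/2\pi$. Each element of $S$ removes one sample, so the AIST is the number in (12).

**Step 2: the skips of a survivor.** Now let $\theta$ be of either type, and let $(\rho',\phi,S)$ be a survivor. Put $v=\rho'-\rho$ and

$$
\Delta=\sup\big\{\operatorname{dist}(\phi_t,\{\theta_1,\theta_2\}):t\in S\,\triangle\,S(\phi,\theta)\big\},
$$

with $\Delta=0$ if the set is empty. All times in this set have phases in $J$ and are ready. Whenever $\phi_t\in J^*$, Lemma 4 applies to $S-t$ with $\ell=\Delta+\|\phi_t-\theta_i\|$.

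Each $\Gamma_\pm$ is affine in the radius and equals $1+O(\epsilon)$ at radius zero. Hence (10) gives

$$
\begin{gathered}
\Gamma_+(\rho',\theta_1,S_1)=-\lambda_1v,\qquad \Gamma_-(\rho',\theta_2,S_2)=-\lambda_2v,\\
\tfrac12\big[\Gamma_\pm(\rho',\theta_3,S_3)+\Gamma_\pm(\rho',\theta_3,S_3')\big]=-\lambda_\pm v,
\end{gathered} \tag{13}
$$

where all four coefficients lie in $[0.8,1.2]$. For $\phi_t\in J$ and $s=\phi_t-\theta_1$, it follows from (8) that

$$
|g_+-ms+\lambda_1v|\le(\Delta+|s|)/10\qquad\text{for some }m\in[80,C]. \tag{14}
$$

So $g_+$ has the strict sign of $s$ whenever $|s|>(1.2|v|+0.1\Delta)/79$. In the same way, $g_-$ has the strict sign of $\theta_2-\phi_t$ beyond that distance from $\theta_2$. If both conditions hold, Definition 4 forces $S$ and $S(\phi,\theta)$ to agree at $t$. Thus $\Delta\le(1.2|v|+0.1\Delta)/79$, and

$$
\Delta\le|v|. \tag{15}
$$

**Step 3: the vertex.** Choose times $t_n$ with $\phi_{t_n}\to\theta_3$. For large $n$ they are ready and lie outside $S$, so $g_+g_-\le0$ there.

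Suppose first that $\theta$ is resonant of order $N$. Pass to a subsequence on which either always $t_n-N\in S$ or always $t_n-N\notin S$. Put $\varsigma=1$ in the first case and $\varsigma=-1$ in the second.

The phase at $t_n-N$ tends to $\theta_1$, where $g_->0$ by (8). If $v\ne0$, then (14) and (15) show that $g_+$ eventually has the strict sign of $-v$ at these times. Hence $\varsigma v\le0$, and this is also true when $v=0$.

By Lemma 3, both numbers

$$
j_\pm=\tfrac12\big[\Gamma_\pm(\rho',\theta_3,S_3)-\Gamma_\pm(\rho',\theta_3,S_3')\big]
$$

are positive. At time $t_n$, Lemma 4 with (13) and (15) gives

$$
|g_\pm+\lambda_\pm v-\varsigma j_\pm|\le|v|/10+o(1). \tag{16}
$$

Therefore $\varsigma g_\pm\ge0.7|v|+j_\pm-o(1)>0$ for both signs. This contradicts $g_+g_-\le0$, so there is no survivor.

If $\theta$ is nonresonant, (16) holds with $j_\pm=0$. For $v\ne0$, both $g_\pm$ eventually have the strict sign of $-v$, which is the same contradiction. Hence every survivor has $v=0$ and, by (15), $\Delta=0$.

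**Step 4: the exact value.** Let $\theta$ be nonresonant. Take any trajectory with $\operatorname{AIST}<3/2$, and let $S$ be the pattern that it eventually follows. At times in $S\,\triangle\,S(\phi,\theta)$ tending to $+\infty$, the phase must approach $\{\theta_1,\theta_2\}$. Otherwise Proposition 3 would give a survivor with $\Delta>0$. By equidistribution, $S$ has density $(\theta_2-\theta_1)/2\pi$ in forward time. The trajectory thus has the same AIST as the one in Step 1, which proves (12). ∎

**Remark 2.** In Step 1 all trigger inequalities are strict, so every finite prefix of that IST sequence also occurs in all nearby systems. For any fixed $l$, some prefix contains all its words of length $l$. The $l$-complete bound therefore stays below 1.01 in a whole neighborhood, including at the nearby systems of $\mathcal O$ constructed next.

### 5.4. Measure of the tuned systems

Let $D_\alpha$ be the set of interior points $\theta$ of $\Theta$ such that $(\theta_2-\theta_1)/2\pi$ is irrational and

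$$
\|\theta_i-\theta_j-n\alpha\|\ge4\gamma n^{-2}\qquad\text{for all }i,j\in\{1,2,3\},\ n\in\mathbb Z\setminus\{0\}. \tag{17}
$$

These points are nonresonant. For fixed $\theta,i,j,n$, inequality (17) fails on a set of $\alpha\in[1,3]$ of measure $O(\gamma n^{-2})$. Sum over $i,j,n$ and apply Fubini's theorem. We can then fix $\gamma\in(0,1)$ so that $D_\alpha$ has positive measure for all $\alpha$ in a set $\mathcal A\subset(2-\delta,2+\delta)$ of positive measure. This choice does not involve $\epsilon$.

**Proposition 5.** *Let $\epsilon$ be small, and fix admissible data other than $\zeta$, with $\alpha\in\mathcal A$. Then $\Psi(D_\alpha\times I_0)$ has positive measure in $\mathbb C^2$. Each of its points is a limit of points $\Psi(\theta^N,\rho)$ with $\theta^N$ resonant.*

*Proof.* Let $\theta,\theta'\in D_\alpha$. Lemma 4 applies to $S(\theta_i',\theta')$ with $\ell=2\max_j|\theta_j-\theta_j'|$. So $\mathbf q$ is $O(\epsilon/\gamma)$-Lipschitz on $D_\alpha$, and it has size $O(\epsilon)$. By (11), $\Psi$ is bi-Lipschitz on $D_\alpha\times I_0$ for small $\epsilon$. Its image therefore has positive measure.

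Now fix $\theta\in D_\alpha$ and $\rho\in I_0$. By Theorem 1, there are arbitrarily large $N$ with $\|\theta_3-\theta_1-N\alpha\|<6\pi/N$. Put

$$
\theta^N=(\theta_3-N\alpha,\ \theta_2,\ \theta_3),
$$

reducing the first entry modulo $2\pi$ so that $\theta^N\to\theta$. We check (9) for $\theta^N$ when $N$ is large.

- If $n\le N^{1/3}$, the left side is at least $4\gamma n^{-2}-6\pi/N\ge\gamma n^{-2}$.
- If $n>N^{1/3}$, it equals $\|\theta_{i'}-\theta_{j'}-n'\alpha\|$, where $i',j'\in\{2,3\}$ and $|n'|\le n+N\le2n^3$. When $n'\ne0$, (17) bounds it below by $\gamma n^{-6}$.
- The case $n'=0$ occurs only for $j=1$, $n=N$ and $i\in\{2,3\}$. For $i=2$ the left side is $\|\theta_2-\theta_3\|>\gamma$. For $i=3$ it is the prescribed resonance.

Thus $\theta^N$ is resonant of order $N$. For every fixed $n$ and large $N$, the patterns associated with $\theta^N$ agree on $\{-n,\dots,-1\}$ with those associated with $\theta$. By (7) and (11), $\Psi(\theta^N,\rho)\to\Psi(\theta,\rho)$. ∎

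*Proof of Theorem 2.* Take $\mathcal U$ from Definition 2 and $\mathcal O$ from Proposition 3. Items 1 and 2 follow from Propositions 1 and 3. Let

$$
\mathcal F'=\{p\in\mathcal U\cap\operatorname{cl}(\mathcal O):\operatorname{SAIST}(p)\text{ is irrational and below }1.01\}.
$$

The AIST is a Borel function of $(p,\xi_0)$. The strict sublevel sets of the SAIST are thus projections of Borel sets, hence Lebesgue measurable. So $\mathcal F'$ is measurable.

By Proposition 1, the bases of the systems in $\mathcal U$ form an open subset of $\mathbb R^{31}$ that projects onto $(2-\delta,2+\delta)$. Those with $\alpha\in\mathcal A$ therefore have positive measure. Fix one of them, and use $\zeta$ as an affine coordinate for $(c_z,d_z)$.

By Proposition 4, each $\zeta\in\Psi(D_\alpha\times I_0)$ gives an irrational SAIST below 1.01. By Propositions 4 and 5, it is a limit of systems in $\mathcal O$ with the same base. These $\zeta$ form a set of positive measure. Fubini's theorem shows that $\mathcal F'$ has positive measure. Any compact subset $\mathcal F\subset\mathcal F'$ of positive measure satisfies items 3 and 4. ∎

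**Remark 3.** The proof shows that the plant and the controller need not be varied at all. For a set of bases of positive measure, the jumps occur on a set of positive measure of the four trigger coefficients $(c_z,d_z)$.

## 6. CONCLUSIONS

We have shown that the systems whose SAIST cannot be computed need not be exceptional. For linear PETC with a scalar trigger and a biased sinusoidal disturbance, the SAIST jumps by almost one half on a set of stable systems of positive measure. Random perturbation of the coefficients within this family does not remove the difficulty. The lower bounds given by abstractions remain valid there. However, on almost all of this set, no sound finitary method can certify that such a bound is close to the true value. This is consistent with the robustness theorem of [4], whose hypothesis of a minimizing cycle fails on $\mathcal F$.

The result has three limits. First, it concerns the family (1)–(2), which is a null set among all systems with quadratic triggers. The proof uses the conserved ratio $\rho/r$ and the vertex of a rank-two triggering cone. Almost-everywhere computability remains open for unstructured plants, for full-rank triggers, and for the subfamily in which $d$ is a multiple of $c$. Second, the low average requires one particular amplitude ratio. The SAIST counts such initial states by definition, but metrics that discard null sets of states, such as those sought in [5], may behave better. Third, we do not exclude methods that may be wrong on a set of systems of small positive measure. Guarantees of that kind are a natural aim for future work.

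## Appendix A. Proof of Proposition 1

**Item 1.** In the norm $\max(|x_1|/4,|x_2|)$, the nominal matrices $M_1$ and $M_2$ have norms at most $9\epsilon$ and $1/4$. Admissible ones thus have norm at most $1/2$. Since $R$ is an isometry, the samples of (1) satisfy

$$
|x(t_i)|\le C\,\mathrm e^{-at_i}\big(2^{-i}|x(0)|+|w(0)|\big).
$$

We have $i\ge t_i/2$, and between samples the state is a bounded linear function of the last sample. The stated estimate follows.

**Item 2.** Put $\nu=\mathrm e^{-a}$. In this part, constants may depend on $a$. Take the nominal data, but add $\epsilon^3$ to the upper left entry of $M_1$. These data are admissible, and $M_1$ is invertible.

The coordinate $r$ is decoupled in the dynamics, so we set the $r$-columns of $E$ and $K$ to zero and work in the coordinates $(x,z)$. There the desired matrices $M(1)$ and $M(1)-\mathbf I$ are invertible. Define

$$
F=(M(2)-M(1))(M(1)-\mathbf I)^{-1}.
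$$

This matrix is block upper triangular. Its $z$-block is multiplication by $\nu\,\mathrm e^{\mathrm i\alpha}$, and its $x$-block is

$$
F_p=(\nu M_1-\nu^2M_2)(\mathbf I-\nu M_1)^{-1}.
$$

We have $\det F_p=2\nu^3\epsilon+O(\epsilon^2)$ and $\operatorname{tr}F_p=O(\epsilon)$. For small $\epsilon$, the eigenvalues of $F_p$ are therefore nonreal and have modulus less than $\nu$. In particular, $F_p$ has a real logarithm $A_p$, and $A_p$ is invertible.

The two diagonal blocks of $F$ have disjoint spectra. Hence a block upper triangular change of coordinates, with identity diagonal blocks, makes $F$ block diagonal. In these coordinates take the logarithm $\operatorname{diag}(A_p,-a+\mathrm i\alpha)$, and change back. This gives a matrix $A$ of the form required by (1), with $\mathrm e^A=F$.

Take $B_p=\mathbf I$. The $z$-rows of $M(1)-F$ vanish, and $\int_0^1\mathrm e^{A_ps}\,\mathrm ds=A_p^{-1}(F_p-\mathbf I)$ is invertible. We can thus solve

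$$
\int_0^1\mathrm e^{As}\,\mathrm ds\,BK=M(1)-F
$$

for $K$. The resulting system has the desired $M(1)$. Its two-step matrix is $FM(1)+M(1)-F$, which is the desired $M(2)$ by the definition of $F$.

Finally, the nominal form $\eta=x_1$ does not involve $r$. The invertibility of $M(1)-\mathbf I$ on $(x,z)$ therefore gives a vector $c$ that realizes it. The invertibility of $M(1)$ gives a vector $d$ that realizes $\tau=r+x_2$.

**Item 3.** The $z$-component of $M(1)\xi$ is $\nu\,\mathrm e^{\mathrm i\alpha}z$. So $c_z$ contributes $c_z^{\mathsf T}\big((\nu\,\mathrm e^{\mathrm i\alpha}-1)z\big)$ to $\eta$, and $d_z$ contributes $d_z^{\mathsf T}(\nu\,\mathrm e^{\mathrm i\alpha}z)$ to $\tau$. Both complex factors are nonzero, and no other data involve $c_z$ or $d_z$. ∎

## Appendix B. Proof of Proposition 2

We distinguish three cases.

**Case 1: $w=0$.** The origin has AIST 2, so let $x\ne0$. Up to errors $O(\epsilon^2|x|)$, we have $\eta=x_1$ and $\tau=x_2$.

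If the IST is 1, then $|2x_1+x_2|\ge|x|/2$. So $M_1x$ is nonzero and within an angle $O(\epsilon)$ of the $x_2$-axis, and the next IST is 2. If the IST is 2, then $|x_2|\ge|x|/2$. So $M_2x$ is nonzero and within an angle $O(\epsilon^2)$ of the $x_1$-axis, and the next IST is 1.

The ISTs alternate, and the AIST is $3/2$. This proves $\operatorname{SAIST}\le3/2$.

**Case 2: $w\ne0$ and $|\rho-r|>0.1r$.** We discard the transient of Lemma 1. Since $1/\pi$ is irrational, there is an absolute integer $T_0$ with the following property for small $\delta$: any $T_0$ consecutive checks include one whose phase is within $10^{-4}$ of $\pi$.

Let $t$ be such a check, and consider the last IST that starts before $t$.

- If it is 1, then it ends at $t$. By (R5) and (R3), a word $22$ starts at $t$.
- If it is 2 and follows a 2, then a word $22$ ends at $t$ or $t+1$.
- If it is 2 and follows a 1, then it starts at $t-1$ or $t-2$, at a phase outside $J^*$. By (R1), $\rho<r/2$. By (R2), it is followed by another 2.

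In every case a word $22$ ends in $[t,t+4]$. With $T=T_0+4$, any $T$ consecutive checks thus include the end of a word $22$.

By Lemma 1, a word $22$ ending at $t$ can be followed by 1 only if

$$
|r-0.8\rho\cos(\phi_t-2\alpha)|\le C\delta .
$$

Call such checks *exceptional*. If one exists, then $\rho=1$, because $\max(r,\rho)=1$ and $\delta$ is small. The exceptional phases therefore lie in two arcs of length $O(\sqrt\delta)$. For small $\delta$, this length is less than $\|n\alpha\|$ for all $1\le n\le6T$. Hence exceptional checks have upper density at most $1/(3T)$.

Suppose that an IST 1 starts at time $t$. The last word $22$ that ends at or before $t$ ends in $(t-T,t]$. It is followed by 1, so it ends at an exceptional check. Consequently, the starting times of the ISTs 1 have upper density at most $1/3$.

If the first $n$ ISTs include $n_1$ ones and $n_2$ twos, this says that $n_1\le\frac13(n_1+2n_2)+o(n)$. Thus $n_1\le n_2+o(n)$, and the AIST is at least $3/2$.

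**Case 3: $w\ne0$ and $|\rho-r|\le0.1r$.** Here $r>0$. By (R4), a word $22$ after the transient is followed by twos forever, and the AIST is then 2. A trajectory with $\operatorname{AIST}<3/2$ therefore contains no late $22$. Each late 2 follows a 1, so it starts in $J^*$ by (R1). It cannot start in $J+\pi$, by (R3). Hence it starts in $J$. ∎
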